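# Purification Of Contaminated Convolutional Neural Networks Without The Initialization: Exact Minimax Risk In The One-Hidden-Layer Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust recovery can restore a contaminated one-hidden-layer convolutional neural network (CNN) from unlabeled inputs, provided that the random initialization of training is known. We determine what is possible when it is not known, keeping the same architecture, training algorithm and noise model. The minimax risk of recovering the predictions on the training inputs converges to that of observing the labels in Gaussian noise with an explicit covariance. For $p$ filters of size $k$, this covariance increases with the width, in steps at $p=k,k^2,k^4,k^6,\dots$. Past the first step, the error stays bounded away from zero however small the fixed contamination rate is. When $p$ is superpolynomial and subexponential in $k$, no purifier beats random guessing. The lower bound comes from an attack that sees neither the data nor the weights, and an explicit purifier matches it.

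## I. Introduction

The weights of a CNN may be altered in storage, in transmission, or by an attacker. Lu, Huang and Wang [1] show that the filters of an overparameterized one-hidden-layer CNN can be recovered exactly by $\ell_1$ regression on unlabeled patches. In their experiments, wider networks are easier to purify. Their algorithm begins by subtracting the initial weights. A user who receives a network from an untrusted source will rarely have these weights, so we ask how much of the guarantee survives without them.

The closest earlier work is the model repair theory of Gao and Lafferty [2], on which [1] builds. They point out that their algorithm needs the initialization and suggest storing a seed [2, Remark 5.2]. Regression with oblivious outliers [3] assumes that the signal lies in a known subspace, which fails once an unknown initialization is added. Redundancy can also be imposed by changing the training procedure [4]. We know of no lower bound against all purifiers in the setting of [1], [2]. Individual weights are clearly lost without the initialization. The question is whether the $n$ predictions that the network has learned are lost as well.

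Our contributions are as follows.

- We prove a lower bound against every purifier, even one that has all the training inputs and unlimited computation (Theorem 1).
- We give a purifier that attains this bound, including its constant, uniformly over the noise distributions (Theorem 2).
- We deduce that overparameterization is harmful in this problem. For any fixed contamination rate, the optimal classification error on the training set tends to $1/2$ as $\log p/\log k\to\infty$ (Corollary 1).

Several ingredients are classical. We use linearized training [5], limits of experiments [6], and Huber's minimax argument [7]. The Fisher information problem that appears is due to Mallows and was studied in [8]. The degree-zero part of our attack is related to the difficulty of locating a Gaussian under mean-shift contamination [9]. Staircases indexed by polynomial degree are known for random features [10], where more width helps.

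Section II formulates the problem, and Section III describes the attack and the purifier. Section IV proves the main results, and Section V concludes. Proofs of the technical lemmas are in the Appendix.

## II. Problem formulation

### A. CNN model

There are $n$ independent standard Gaussian inputs. Input $s$ consists of $m$ non-overlapping patches $x_{s1},\dots,x_{sm}\in\mathbb R^k$. Let $U\in\mathbb R^{k\times mn}$ have columns $u_{si}=x_{si}/\sqrt k$.

We rescale the filters $W_j$ of [1] to $w_j=\sqrt kW_j$. Neuron $j$ is $\theta_j=(\beta_j,w_j)$, with entries indexed by $l=0,\dots,k$. At initialization all entries are independent $N(0,1)$. With $\psi=\max(0,\cdot)$, the vector of predictions on the training inputs is
$$f(\theta)=\frac1{\sqrt p}\sum_{j=1}^p\beta_j\phi(h_j),\qquad h_j=U^Tw_j,\qquad \phi(h)_s=\sum_{i=1}^m\psi(h_{si}).$$
Training on labels $y$, for $t_{\max}$ iterations with learning rate $\gamma$, produces $\theta^*=(\beta^*,w^*)$.

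### B. Corrupted model

We observe $\Theta=\theta^*+z$, and write $\eta_j=\Theta_{j0}$ for the observed output weights. The noise entries are independent of each other and of everything else, and
$$z_{jl}\sim(1-\epsilon)\delta_0+\epsilon Q_{jl}.$$
The distributions $Q_{jl}$ are unknown and may differ from entry to entry. Our attack uses this freedom. The guarantees of [1], [2] allow it, since they treat each filter separately.

Throughout, $m$, $n$, $\epsilon\in(0,1)$ and $\gamma\in(0,m^{-2}]$ are fixed, and
$$p,k,t_{\max}\to\infty,\qquad \log p=o(k),\qquad t_{\max}=o(\log p).\tag{1}$$
For small $\gamma$ and $\epsilon$, this regime satisfies the hypotheses of [1, Theorem 2].

### C. Purification risk

Fix a finite set $\mathcal Y\subset[-1,1]^n$ of label vectors and a loss $\ell\ge0$ on $\mathcal Y^2$. The clean network satisfies $f(\theta^*)\to y$ by Lemma 2, so restoring its training predictions means estimating $y$. Define
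$$\mathcal E_{p,k}=\inf_{\hat y}\ \sup_{y\in\mathcal Y,\,(Q_{jl})}\mathbb E\,\ell(\hat y(U,\Theta),y).$$
The infimum is over randomized rules. Such a rule can simulate fresh clean inputs, so additional unlabeled data do not help. A purified network gives an estimate through its predictions, and an estimate gives a network by retraining.

Let $\mathcal E(\Sigma)$ be the minimax risk for the same loss when the observation is $N(y,\Sigma)$. It is continuous in $\Sigma\succ0$. Since $\mathcal Y$ is finite, it equals the largest Bayes risk.

## III. Attack and Purification Algorithms

### A. CNN model training

Let $\mathcal J(\theta)$ be the Jacobian of $f$, with $\psi'(0)=0$, and put $\tau=\gamma/n$. In our scaling, Algorithm 1 of [1] consists of the $2t_{\max}$ half-steps
$$\theta^{t+1}=\theta^t+\tau P_t\mathcal J(\theta^t)^Tr^t,\qquad r^t=y-f(\theta^t).\tag{2}$$
Here $P_t$ projects onto the output weights for even $t$ and onto the filters for odd $t$.

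Expand $\psi=\sum_d\psi_dH_d$ in orthonormal Hermite polynomials. Then $\psi_0^2=1/(2\pi)$, $\psi_1^2=1/4$, and $\psi_d=0$ for odd $d\ge3$. For even $d\ge2$,
$$0<\psi_d^2=\frac{((d-3)!!)^2}{2\pi\,d!}\le\frac1{2\pi d(d-1)}.$$
Also $\sum\psi_d^2=\sum d\psi_d^2=1/2$. Define the commuting $n\times n$ matrices
$$\Lambda_0=m^2\psi_0^2\mathbf 1\mathbf 1^T,\qquad \Lambda_d=m\psi_d^2I\ \ (d\ge1),\qquad \Lambda=\sum_d\Lambda_d,$$
$$\Pi=I-\tau\Lambda,\qquad K=\Lambda+\tfrac m2\Pi=\sum_d(I+d\Pi)\Lambda_d.$$
The bound on $\gamma$ gives $I/2\preceq\Pi\prec I$ and $\tau m/2\le1/2$. For a sequence $\rho_d\in[0,1]$, put
$$B_\nu=\sum_d\rho_d(I+d\Pi)^\nu\Lambda_d\ \ (\nu=0,1,2),\qquad \Sigma=\Lambda-B_0+(K-B_1)^2B_2^{-1}.\tag{3}$$

### B. Least favorable noise

Call $\mu=(1-\epsilon)\delta_0+\epsilon Q$ *admissible* when $Q$ is a probability measure. Let $\varphi_\mu$ be the density of $N(0,1)*\mu$, and set
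$$\mathcal I(\mu)=\int(\varphi_\mu')^2/\varphi_\mu,\qquad \rho=\inf_{\mu\text{ admissible}}\mathcal I(\mu).$$
For an integer $D\ge0$, **let $\Sigma_D$ be the matrix (3) with $\rho_d=0$ for $d\le D$ and $\rho_d=\rho^{d+1}$ for $d>D$.** This is the covariance in our main results.

**Lemma 1.** *We have $0<\rho\le1-\epsilon$, and the infimum is unchanged if $Q$ must have compact support. For each $\rho_*\in(0,\rho)$ there are $\chi\in C_c^1(\mathbb R)$ and $\varsigma>0$ such that*
$$\mathbb E[2\chi'(Z)-\chi(Z)^2]\ge\rho_*\tag{4}$$
*whenever $Z\sim N(0,1)*\mu$ or $Z\sim N(0,1+\varsigma^2)*\mu$ with $\mu$ admissible.*

### C. The attack

Training stores the labels in correlations of size $p^{-1/2}$ between $\beta_j$ and polynomials in $h_j$. An attacker who does not know the patches can hide the degree-$d$ correlations by planting random ones in all of the roughly $k^d$ possible directions. This is a small perturbation when $k^d\ll p$. Below, $v_S=\prod_{l\in S}v_l$ for $S\subset\{1,\dots,k\}$.

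**Algorithm 1 (attack).** The parameters are $D$, $\sigma>0$, $\varsigma\in(0,1)$ and a compactly supported $Q$. Put $\mu=(1-\epsilon)\delta_0+\epsilon Q$.

1. Set $Q_\pm=[(1-\varsigma)Q+\varsigma\,\mu*\delta_{\pm\varsigma}]*N(0,\varsigma^2)$.
2. Draw independent standard normals $Z_S$. For $\zeta\in\{\pm1\}^{k+1}$, set $q(\zeta)=\sigma p^{-1/2}\sum_{|S|\le D}Z_S\zeta_0\zeta_S$.
3. Draw $\zeta_1,\dots,\zeta_p\in\{\pm1\}^{k+1}$ independently with density $1+[q]$ relative to the uniform law. Here $[\cdot]$ clips to $[-1/2,1/2]$.
4. Use $Q_{jl}=Q_{\zeta_{jl}}$.

The density in step 3 has mean one because $q$ is odd in $\zeta_0$.

### D. Robust recovery without the initialization

An *array of degree $d$* is a vector $T=(T_S)_{|S|=d}$. Write
$$T[x]=\sum_ST_Sx_S,\qquad v^{(d)}=\sqrt{d!/k^d}\,(v_S)_{|S|=d}.$$
View $T$ as a symmetric tensor vanishing on the diagonals. Let $\|T\|_\circ$ be the largest operator norm of its $k^r\times k^{d-r}$ flattenings for $1\le r<d$, and let $\|T\|_\circ=0$ when $d=1$.

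**Algorithm 2 (purifier).** The parameters are $D$, $L\ge D+2$, $\delta>0$, a triple $(\rho_*,\chi,\varsigma)$ from Lemma 1, and a sequence $\delta_p$ tending to zero slowly. Put $\rho_d=\rho_*/(\rho_*^{-d}+\delta)$ for $D<d\le L$, and $\rho_d=0$ otherwise.

1. Add independent $N(0,\varsigma^2)$ noise to each observed filter entry, obtaining $\Theta_j'\in\mathbb R^k$. Applying $\chi$ entrywise, set
$$v_j=\chi(\Theta_j')\Big/\max\Big\{\rho_*/2,\ k^{-1}\sum_l\chi'(\Theta'_{jl})\Big\}.$$
2. For each $D<d\le L$, form $\Gamma=\delta I+(\langle v_j^{(d)},v_{j'}^{(d)}\rangle)_{j,j'}$ and
$$\alpha=\frac{\Gamma^{-1/2}\chi(\eta)}{p^{-1}\sum_j(\Gamma^{-1/2})_{jj}\chi'(\eta_j)},\qquad \hat T_d=\frac1{\sqrt p}\sum_j\alpha_jv_j^{(d)}.$$
Take $\alpha=0$ if the denominator vanishes. Let $\tilde T_d$ be the Euclidean projection of $\hat T_d$ onto $\{\|T\|_\circ\le\delta_p\}$.
3. Let $Y_{d,s}$ be $\sqrt{\rho_d/m}\sum_i\tilde T_d[x_{si}]$ plus an independent centered normal of variance $(1-\rho_d\|\tilde T_d\|^2)_+$.
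4. Output $\tilde y=\sum_d\sqrt{m\rho_d}\,\psi_d\,[I+(K-B_1)B_2^{-1}(I+d\Pi)]\,Y_d$.

## IV. Theoretical Recovery Limits

We first compare the trained network with the untrained one. In this section $\theta=(\beta,w)$ and $h=(h_j)_j$ denote initial values. Let $J_j\in\{0,1\}^{mn\times n}$ be the transposed Jacobian of $\phi$ at $h_j$, which we call the *pattern* of neuron $j$. Let $A$ have rows $p^{-1/2}\phi(h_j)^T$, and put
$$F=f(\theta)=A^T\beta,\qquad a=K^{-1}(y-F).$$
By (2), $w_j^*=w_j+Uc_j$, where $c_j$ and $\beta^*$ depend only on $(U,\beta,h)$ and $y$.

**Lemma 2.** *(a) In probability, $f(\theta^*)\to y$,*
$$\|\beta^*-\beta-Aa\|\to0,\qquad \sum_j\|c_j-p^{-1/2}\beta_jJ_j\Pi a\|^2\to0.$$
*(b) There is an event of probability $1-o(1)$, determined by $(U,\beta,h)$, on which the map $\beta\mapsto\beta^*$ is injective for fixed $(U,h)$. The map is smooth near each point of the event, and*
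$$\langle\beta,\beta^*-\beta\rangle-\log\Big|\det\frac{\partial\beta^*}{\partial\beta}\Big|=a^TF-\log\det(I-K^{-1}\Lambda)+o_P(1).$$

Part (b) is needed because many weights are observed exactly. Closeness in norm would not prevent their low-order digits from revealing $y$.

Fix $\epsilon_0\in(0,1]$ and $\varsigma>0$. Attach to each filter entry independent variables $\xi_{jl}\sim\mathrm{Bernoulli}(\epsilon_0)$ and $g_{jl}\sim N(0,1)$. Let $\mathbb P_0$ be the law of $(U,\theta,\xi,g)$. With entrywise products, set
$$\omega_j=\Big(1-\frac{\xi_j}{\epsilon_0}\Big)w_j+\frac{\xi_jg_j}{\epsilon_0\varsigma},\qquad G=\frac1{\sqrt p}\sum_j\beta_jJ_j^TU^T\omega_j,\qquad V=F+\Pi G.$$
The entries of $\omega_j$ are centered and uncorrelated with those of $w_j$. Their variance is $\kappa=\epsilon_0^{-1}-1+(\epsilon_0\varsigma^2)^{-1}$. By the central limit theorem, $(F,V)$ has a centered Gaussian limit with
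$$\operatorname{Cov}F=\operatorname{Cov}(F,V)=\Lambda,\qquad \operatorname{Cov}V=\Omega:=\Lambda+\tfrac{m\kappa}2\Pi^2.$$
The matrix $I-K^{-1}\Lambda=\frac m2K^{-1}\Pi$ is positive definite. We can therefore define a positive continuous function $R_y$ by
$$R_y(F+\Lambda a,\,V+\Omega a)=\frac{\exp(a^TV+a^T\Omega a/2)}{\det(I-K^{-1}\Lambda)},\qquad a=K^{-1}(y-F).\tag{5}$$

**Lemma 3.** *Let $(F,V,Y)$ be centered Gaussian, with $(F,V)$ having the limit law above. Put $\hat F=\mathbb E[F|Y]$ and $\hat V=\mathbb E[V|Y]$. Suppose that $\operatorname{Cov}\hat F$, $\operatorname{Cov}(\hat F,\hat V)$ and $\operatorname{Cov}\hat V$ are the matrices $B_0$, $B_1$ and $B_2\succ0$ of (3). Then $\mathbb ER_y(F,V)=1$. Under the law with density $R_y(F,V)$, the statistic*
$$\tilde y=\hat F+(K-B_1)B_2^{-1}\hat V$$
*has law $N(y,\Sigma)$ and is sufficient for $y$ in the experiment of observing $Y$.*

*Proof.* Write all the variables as linear functions of a standard Gaussian vector $Z$. The affine map $Z\mapsto Z+\operatorname{Cov}(Z,V)a$ has determinant $\det(I-K^{-1}\Lambda)$, so its image law has density (5).

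Assume without loss of generality that $Y$ is standard. The map adds $\operatorname{Cov}(Y,V)a$ to $Y$. It therefore adds $B_1a$ to $\hat F$, $B_2a$ to $\hat V$, and $Ka=y-F$ to $\tilde y$. Thus $\tilde y$ becomes
$$y-(F-\hat F)+(K-B_1)B_2^{-1}\hat V\sim N(y,\Sigma).$$
The component of $Y$ orthogonal to the range of $\operatorname{Cov}(Y,V)$ is unchanged and is independent of this expression. Together with $\tilde y$ it determines the shifted $Y$, since $K$ is invertible. This proves sufficiency. ∎

**Lemma 4.** *There are uniformly integrable $L_y\ge0$, with $L_y-R_y(F,V)\to0$ in $\mathbb P_0$-probability, such that uniformly over measurable $0\le\varphi\le1$,*
$$\mathbb E_0\,\varphi(U,\xi,\beta^*,w^*+\varsigma\xi g)=\mathbb E_0[L_y\,\varphi(U,\xi,\beta,w+\varsigma\xi g)]+o(1).$$

We next split $F$ and $G$ by degree. Define
$$T_d=\frac1{\sqrt p}\sum_j\beta_jw_j^{(d)},\qquad T_d'=\frac1{d\sqrt p}\sum_j\beta_j\,\partial_\lambda(w_j+\lambda\omega_j)^{(d)}\big|_{\lambda=0}\quad(d\ge1\text{ for }T_d'),$$
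$$F_{d,s}=\psi_d\sum_iT_d[x_{si}],\qquad G_{d,s}=d\psi_d\sum_iT_d'[x_{si}].$$
If the entries of $v$ and $\bar v$ have uniformly bounded moments, then discarding repeated indices gives, in every $L^r$,
$$\langle v^{(d)},\bar v^{(d)}\rangle=(\langle v,\bar v\rangle/k)^d+O(1/k).\tag{6}$$

We use the fourth moment theorem [11], [12] in the following form. For $x\sim N(0,I_k)$ and $T$ of degree $d\ge1$,
$$\mathbb ET[x]^4-3\|T\|^4\ge C_d^{-1}\|T\|_\circ^4.\tag{7}$$
Moreover, for finitely many sequences of arrays with fixed positive degrees, bounded norms and $\|T\|_\circ\to0$, the variables $T[x]$ are asymptotically jointly Gaussian with their own covariances.

**Lemma 5.** *(a) The remainders $F-\sum_{d\le L}F_d$ and $G-\sum_{1\le d\le L}G_d$ tend to zero in $L^2(\mathbb P_0)$ as $p,k\to\infty$ and then $L\to\infty$.*

*(b) For $d\ge1$, the quantities $\|T_d\|^2$, $\|T_d'\|^2$ and $\langle T_d,T_d'\rangle$ converge to constants, and $\|T_d\|_\circ+\|T_d'\|_\circ\to0$, all in probability.*

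We can now prove the lower bound.

**Theorem 1.** *Assume (1) and $k^D\le p^{1-c}$ for some $c>0$. Then $\liminf\mathcal E_{p,k}\ge\mathcal E(\Sigma_D)$.*

*Proof.* Algorithm 1 chooses $(Q_{jl})$ independently of the data and the weights. It therefore suffices to bound the Bayes risk under this attack, for every prior $\pi$ on $\mathcal Y$. The noise can be written as $z_{jl}=\xi_{jl}(\varsigma g_{jl}+z'_{jl})$, where the law of $z'_{jl}$ depends only on $\zeta_{jl}$. So Lemma 4 applies with $\epsilon_0=\epsilon$.

*Step 1: a reference law.* Given $U$, let $e$ be the vector of polynomials
$$e_0=\zeta_0,\qquad e_{d,s}=m^{-1/2}\zeta_0\sum_ix_{si}^{(d)}[\zeta]\qquad(1\le d\le D,\ s\le n).$$
By (6), their Gram matrix under the uniform law tends to $I$. Projecting $q$ onto their span gives
$$q=q_\perp+\sigma p^{-1/2}b^Te.$$
Given $U$, the vector $b$ is centered Gaussian, is independent of $q_\perp$, and has covariance $I+o_P(1)$. We reveal $q_\perp$ to the purifier, which then observes $\mathcal O=(U,q_\perp,\Theta)$.

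Let $\mathbb Q$ be the law under which the network is untrained and the $\zeta_j$ are drawn with density $1+[q_\perp]$. For fixed $\zeta$, both $q(\zeta)$ and $q_\perp(\zeta)$ are Gaussian given $U$, with variance at most $\sigma^2(k+1)^D/p=O(p^{-c})$. With $\mathbb Q$-probability $1-o(1)$, both are therefore at most $p^{-c/3}$ in absolute value at every $\zeta_j$.

On this event, the likelihood ratio of the signs is
$$\prod_j\big(1+\sigma p^{-1/2}b^T\tilde e(\zeta_j)\big),\qquad \tilde e=e/(1+[q_\perp]).$$
The vectors $\tilde e(\zeta_j)$ are centered under $\mathbb Q$. Put $E=p^{-1/2}\sum_j\tilde e(\zeta_j)$. We expand the logarithm of the product and apply Lemma 4. Up to $o(1)$ in total variation, the law of $\mathcal O$ under $y$ is obtained by reweighting $\mathbb Q$ with a nonnegative density equal to
$$R_y(F,V)\exp(\sigma b^TE-\sigma^2\|b\|^2/2)+o_P(1).\tag{8}$$

*Step 2: the limit experiment.* Let $X$ list $F,V,E,F_0,\dots,F_D$, and put $Y=\mathbb E_{\mathbb Q}[X|\mathcal O]$. Given $(U,q_\perp)$, the neurons are i.i.d. under $\mathbb Q$. The vector $X$ is a normalized sum of centered terms, one for each neuron, with fourth moments $O_P(1)$. The same holds for $Y$. The covariance of $X$ converges, and Step 3 shows that the covariance of $Y$ does too. Hence $Y$ has a Gaussian limit.

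Given $\mathcal O$, the terms of $X-Y$ remain independent. Apply the law of large numbers to their conditional moments, and then Lyapunov's theorem. This shows that the conditional law of $(X-Y,b)$ converges in probability to a fixed Gaussian law.

Truncate the density (8) at a level $M$. Its conditional expectation given $\mathcal O$ is then $\lambda_{y,M}(Y)+o_P(1)$, where $\lambda_{y,M}$ is the corresponding bounded continuous function in the Gaussian limit. The Bayes risk is at least
$$\mathbb E_{\mathbb Q}\min_{y'}\sum_y\pi_y\,\ell(y',y)\,\lambda_{y,M}(Y)-o(1).$$
Let $p,k\to\infty$ and then $M\to\infty$. By monotone convergence, this bound tends to the Bayes risk of observing $Y$ in the Gaussian limit reweighted by (8).

*Step 3: covariances.* The density $1+[q_\perp]$ lies in $[1/2,3/2]$ and tends to one in probability. Replacing it by one changes the conditional means of a single neuron by $o(1)$ in $L^2$. We may thus compute with uniform signs, under which the entries of a neuron are i.i.d.

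For one entry, write
$$\chi_1=\mathbb E[w_{jl}|\Theta_{jl}],\qquad \chi_2=\mathbb E[\zeta_{jl}|\Theta_{jl}].$$
Both are centered. Let $\iota_1,\iota_2$ be their variances and $\varrho$ their correlation. We also have $\mathbb E[\omega_{jl}|\Theta_{jl}]=\chi_1$. Indeed, $\omega_{jl}-w_{jl}=\xi_{jl}(g_{jl}/\varsigma-w_{jl})/\epsilon$, and $g_{jl}/\varsigma-w_{jl}$ is independent of $w_{jl}+\varsigma g_{jl}$.

The terms of $F_d$, $G_d$ and $E$ are multilinear in independent entries. Conditioning on $\Theta$ simply replaces each factor by $\chi_1$ or $\chi_2$. Denote conditional means by bars. By (6) and Lemma 5(a), the following hold in the limit:

- $\bar F=\sum_d\bar F_d$ and $\bar V=\sum_d(I+d\Pi)\bar F_d$.
- The $\bar F_d$ are uncorrelated, with covariances $\iota_1^{d+1}\Lambda_d$.
- Each coordinate of $\bar E$ of degree $d$ has variance $\iota_2^{d+1}$. When $\psi_d\ne0$, it has correlation $\pm\varrho^{d+1}$ with the matching coordinate of $\bar F_d$. Distinct such pairs are uncorrelated, and for $d=0$ there is a single pair.

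In the Gaussian limit, the exponential factor in (8) adds $\sigma\operatorname{Cov}(\cdot,E)b$ to each variable. It leaves $(F,V)$ unchanged, since they are uncorrelated with $E$. The resulting law is again centered Gaussian.

Take orthonormal coordinates for one of the pairs. Let $n_1,n_2$ be the unit vectors representing its $\bar F_d$ and $\bar E$ members. The covariance of the pair changes from $I$ to $I+\sigma^2\iota_2^{d+1}n_2n_2^T$, while its covariance with $(F,V)$ stays the same. Its contribution to $B_0,B_1,B_2$ is therefore multiplied by $n_1^T(I+\sigma^2\iota_2^{d+1}n_2n_2^T)^{-1}n_1$. So Lemma 3 applies with $\rho_d=\iota_1^{d+1}$ for $d>D$ and
$$\rho_d=\iota_1^{d+1}\Big(1-\varrho^{2(d+1)}\frac{\sigma^2\iota_2^{d+1}}{1+\sigma^2\iota_2^{d+1}}\Big)\qquad(d\le D).\tag{9}$$
Maximizing over $\pi$ gives $\liminf\mathcal E_{p,k}\ge\mathcal E(\Sigma)$ for this sequence $(\rho_d)$.

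*Step 4: choice of parameters.* Let $\varphi_\pm$ be the density of an observed entry given its sign, and put $\varphi=(\varphi_++\varphi_-)/2$. Then
$$\chi_1=-\varphi'/\varphi,\qquad \chi_2=(\varphi_+-\varphi_-)/(2\varphi).$$
As $\varsigma\to0$, both $\chi_1$ and $\chi_2/(\epsilon\varsigma^2)$ tend pointwise to $-\varphi_\mu'/\varphi_\mu$. The measure $Q$ has compact support, and $\varphi$ is at least $1-\epsilon$ times the standard normal density. For small $\varsigma$, the squares of these two functions multiplied by $\varphi$ are thus dominated by $Ce^{-x^2/4+C|x|}$. It follows that $\iota_1\to\mathcal I(\mu)$ and $\varrho\to1$.

In (9), let $\sigma\to\infty$ and then $\varsigma\to0$. Finally let $\mathcal I(\mu)\to\rho$, as Lemma 1 permits. Then $\Sigma\to\Sigma_D$. ∎

The next theorem shows that no other noise in the model does more harm.

**Theorem 2.** *Assume (1) and $p=o(k^{D+1})$. Then $\limsup\mathcal E_{p,k}\le\mathcal E(\Sigma_D)$. Consequently, if $\log p/\log k$ has a limit in $(D,D+1)$, then*
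$$\mathcal E_{p,k}\to\mathcal E(\Sigma_D).$$

*Proof.* Fix any sequence of noise arrays $(Q_{jl})$. We first run Algorithm 2 on the contaminated *untrained* network. The noise added in its first step is $\varsigma g$, so we take $\epsilon_0=1$ and $\omega=g/\varsigma$.

*Step 1: the filters.* Let $\bar b$ and $\bar v$ be the averages of $\mathbb E\chi'$ and $\mathbb E\chi^2$ over any set of entries. By (4),
$$\bar b\ge\rho_*/2,\qquad \bar b^2/\bar v\ge2\bar b-\bar v\ge\rho_*.\tag{10}$$
Hoeffding's inequality and $\log p=o(k)$ give $\max_j\|v_j\|^2/k\le\rho_*^{-1}+o_P(1)$. Hence
$$\max_j\Gamma_{jj}\le\rho_*^{-d}+\delta+o_P(1).\tag{11}$$

Gaussian integration by parts shows that $\mathbb E[w_{jl}\chi(\Theta'_{jl})]$ and $\mathbb E[\omega_{jl}\chi(\Theta'_{jl})]$ both equal $\mathbb E\chi'(\Theta'_{jl})$. Thus $\langle v_j,w_j\rangle/k$ and $\langle v_j,\omega_j\rangle/k$ tend to one in every $L^r$, uniformly in $j$.

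By (6), neuron $j$ contributes $\beta_j+o(1)$ to $\langle v_j^{(d)},\sqrt pT_d\rangle$. The other neurons contribute a centered term of variance $O(p/k^d)$, which tends to zero for $d>D$. The same reasoning applies to $T_d'$. So, in $L^2$ and uniformly in $j$,
$$\langle v_j^{(d)},\sqrt pT_d\rangle=\beta_j+o(1),\qquad \langle v_j^{(d)},\sqrt pT'_d\rangle=\beta_j+o(1).\tag{12}$$

*Step 2: the output weights.* The matrix $\Gamma^{-1/2}$ is independent of $(\beta,\eta)$ and has norm at most $\delta^{-1/2}$. Given $\Gamma$, both $p^{-1}\beta^T\Gamma^{-1/2}\chi(\eta)$ and the denominator of $\alpha$ have variance $O(1/p)$ and mean
$$p^{-1}\sum_j(\Gamma^{-1/2})_{jj}\,\mathbb E\chi'(\eta_j).$$
Jensen's inequality gives $(\Gamma^{-1/2})_{jj}\ge\Gamma_{jj}^{-1/2}$, and each $\mathbb E\chi'(\eta_j)$ is positive by (10). By (11), the mean is at least $(\rho_*^{-d}+\delta)^{-1/2}\bar b-o_P(1)$, where the average $\bar b$ is now over the output layer.

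It follows that $\alpha^T\beta/p\to1$ and $\|\alpha\|^2=O_P(p)$. Using (10) again,
$$\|\hat T_d\|^2\le\alpha^T\Gamma\alpha/p\le(\rho_*^{-d}+\delta)\,\bar v/\bar b^2+o_P(1)\le1/\rho_d+o_P(1).$$
By (12) and Cauchy–Schwarz, $\langle\hat T_d,T_d\rangle\to1$ and $\langle\hat T_d,T_d'\rangle\to1$.

*Step 3: the Gaussian limit.* Projection does not increase the norm. For $\|T\|_\circ\le\delta_p$, it also satisfies
$$\langle\hat T_d-\tilde T_d,T\rangle\le\langle\hat T_d-\tilde T_d,\tilde T_d\rangle\le\|\hat T_d\|^2.$$
By Lemma 5(b), we can choose $\delta_p\to0$ with $\|T_d\|_\circ+\|T_d'\|_\circ=o_P(\delta_p)$. This choice does not depend on $(Q_{jl})$. Rescaling $\pm T_d$ and $\pm T_d'$ in the last display shows that both inner products still tend to one after projection.

All these arrays are independent of the patches. Condition on the weights and the noise, and apply the fourth moment theorem together with Lemma 5. The term $F_0$ is Gaussian and is fixed by the conditioning, so in the limit it is independent of the other terms. Hence $(F,V,Y)$ has a Gaussian limit in which $Y$ is standard and
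$$\operatorname{Cov}(Y_d,F)=\sqrt{m\rho_d}\,\psi_dI,\qquad \operatorname{Cov}(Y_d,V)=\sqrt{m\rho_d}\,\psi_d(I+d\Pi).$$
The output of Algorithm 2 is therefore the statistic $\tilde y$ of Lemma 3.

*Step 4: the trained network.* By Lemma 4 and uniform integrability, the limit law of $Y$ for the trained network is the one reweighted by $R_y$. Lemma 3 gives $\tilde y\Rightarrow N(y,\Sigma)$ along every sequence of noise arrays. Apply to $\tilde y$ a nearly minimax randomized rule whose probabilities are continuous functions of its input. This gives $\limsup\mathcal E_{p,k}\le\mathcal E(\Sigma)$.

Finally, let $\delta\to0$, $\rho_*\to\rho$ and $L\to\infty$. Then $\Sigma\to\Sigma_D$. The last assertion follows by combining this bound with Theorem 1. ∎

Increasing $D$ decreases $B_0$, $B_1$ and $B_2$. So $\Sigma_D\succeq\Sigma_{D-1}$, with strict inequality exactly when $D\in\{1,2,4,6,\dots\}$. For classification, this has the following consequence.

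**Corollary 1.** *Let $\mathcal Y=\{\pm1\}^n$, let $\ell$ be the fraction of wrong labels, and let $\Phi$ be the normal distribution function. Under the hypotheses of Theorem 1 with $D\ge1$,*
$$\liminf\mathcal E_{p,k}\ge\Phi\Big(-\min\Big\{\frac2{\sqrt m},\ \frac{4(1-\epsilon)^{1+D/2}}{\sqrt{m\epsilon}}\Big\}\Big).$$
*In particular, if (1) holds and $\log p/\log k\to\infty$, then $\mathcal E_{p,k}\to1/2$.*

*Proof.* Both $\Lambda-B_0$ and $K-B_1$ dominate $\Lambda_1=mI/4$. Since $(d+1)^2\psi_d^2\le1$ and $\rho\le1-\epsilon$, we have $B_2\preceq m\epsilon^{-1}(1-\epsilon)^{D+2}I$. The smallest eigenvalue $\lambda$ of $\Sigma_D$ is thus at least
$$\max\{m/4,\ m\epsilon(1-\epsilon)^{-D-2}/16\}.$$
Under the uniform prior, each label is misclassified with probability at least $\Phi(-\lambda^{-1/2})$, even if all the other labels are revealed. Random guessing has risk $1/2$. ∎

For $m=5$, the value in the synthetic experiments of [1], the asymptotic error exceeds 18% for every $\epsilon>0$ once $p\ge k^{1+c}$. With the initialization, the error tends to zero for small $\epsilon$. Indeed, [1, Theorem 2] then recovers the filters, their displacement determines $a$ up to $o_P(1)$ by Lemma 2, and $y=F+Ka$.

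## V. Conclusion

The initialization cannot be removed from the guarantee of [1], even if one asks only for consistent predictions on the training inputs. Without it, the optimal risk is that of an explicit Gaussian experiment whose noise grows with the width. Our proof keeps $m$ and $n$ fixed and requires $t_{\max}=o(\log p)$, which is enough for training to converge. Longer training, growing sample sizes, and the exact risk at the transitions $p\asymp k^d$ remain open.

## Appendix: Proof

### A. Proof of Lemma 1

Allow $Q$ to be a sub-probability measure. The resulting set of measures $\mu$ is convex and vaguely compact. The functional $\int(2\chi'-\chi^2)\varphi_\mu$ is concave in $\chi\in C_c^1$, and it is affine and vaguely continuous in $\mu$. Integration by parts shows that its supremum over $\chi$ is $\mathcal I(\mu)$. The minimax theorem [13] gives
$$\sup_\chi\min_\mu\int(2\chi'-\chi^2)\varphi_\mu=\min_\mu\mathcal I(\mu).$$
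The minimum is positive because $\mu\ne0$. It is at most $1-\epsilon$, by taking $Q=0$.

This minimum equals $\rho$. Indeed, $\mathcal I$ is subadditive, and any missing mass can be restored as a multiple of $N(0,M^2)$ at a cost of at most $M^{-2}$. This proves (4) for $N(0,1)*\mu$, with room to spare. Uniform continuity of $2\chi'-\chi^2$ extends it to small $\varsigma$.

For the claim about compact support, move the mass of $Q$ outside $[-M,M]$ to zero. Cauchy–Schwarz gives
$$\frac{\varphi_\mu'(x)^2}{\varphi_\mu(x)}\le\int(x-z)^2\varphi_{\delta_0}(x-z)\,d\mu(z).$$
The truncated measures are all bounded by $\mu+\delta_0$. Their Fisher information therefore tends to $\mathcal I(\mu)$ by dominated convergence. ∎

### B. Proof of Lemma 2

For scalars, $X\prec X'$ will mean $X\le p^{o(1)}X'$ with a deterministic $o(1)$. We use $O_\prec$ in the same sense. By (1), $C^{t_{\max}}\prec1$ for each constant $C$.

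We work on the event $\|U^TU-I\|\le1/2$ and write $\mathcal J=\mathcal J(\theta)$. In probability,
$$\mathcal JP_0\mathcal J^T=A^TA\to\Lambda,\qquad \mathcal JP_1\mathcal J^T\to\tfrac m2I.\tag{13}$$
Call an initialization *tame* if the following hold:

- all $|\beta_j|$, all $\|h_j\|$ and $\|F\|$ are at most $\log p$;
- $\|\mathcal J\|\le C_0$, for a suitable constant $C_0$;
- for each $\lambda\ge p^{-1/2}$, at most $p\lambda\log p$ neurons have a coordinate of $h_j$ in $[-\lambda,\lambda]$.

Gaussian tail bounds and the Dvoretzky–Kiefer–Wolfowitz inequality show that $\theta$ is tame with probability $1-o(1)$.

*Step 1: linearization.* Let $\theta$ be tame and $p^{-1/2}\le\lambda\le1$. In the box $\max_j\|\bar\theta_j-\theta_j\|\le\lambda$, at most $2p\lambda\log p$ patterns can change. Hence $\|\mathcal J(\bar\theta)-\mathcal J\|\le C\sqrt\lambda\log^2p$ there.

While the iterates stay in the box with $\lambda=p^{-1/3}$, each half-step multiplies $\|r^t\|$ by at most a constant. It moves each neuron by at most $Cp^{-1/2}\|r^t\|\log p$. Induction gives
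$$\|r^t\|\prec1,\qquad \max_j\|\theta_j^t-\theta_j\|\prec p^{-1/2}.$$
In a box of this smaller radius, only $O_\prec(p^{1/2})$ *boundary* neurons can change pattern, and $\|\mathcal J(\bar\theta)-\mathcal J\|\prec p^{-1/4}$.

Define the time-ordered products
$$M_t=\prod_{t'<t}(I-\tau P_{t'}\mathcal J^T\mathcal J),\qquad N_t=\prod_{t'<t}(I-\tau\mathcal JP_{t'}\mathcal J^T).$$
Then $\mathcal JM_t=N_t\mathcal J$ and $r^t=N_tr^0+O_\prec(p^{-1/4})$. By (13), $N_t$ decays geometrically. Summing over $t<2t_{\max}$,
$$\Upsilon:=\tau\sum_{t\text{ even}}N_t\to K^{-1},\qquad \tau\sum_{t\text{ odd}}N_t\to\Pi K^{-1}.$$
Summing (2) now proves (a), because the boundary neurons contribute only $O_\prec(p^{-1/2})$ to the squared errors.

The output-weight block of $M_{2t_{\max}}$ is $I-A\Upsilon A^T$. Its inverse is bounded, since $I-\Upsilon A^TA\to I-K^{-1}\Lambda$.

*Step 2: comparing two runs.* Let $\theta,\bar\theta$ be tame, with $\max_j\|\bar\theta_j-\theta_j\|\prec p^{-1/2}$. Put $\Delta^t=\bar\theta^t-\theta^t$. Let $\nu\prec p^{1/2}$ be the number of neurons whose patterns differ between the runs at some half-step before $t$. Subtracting the updates gives
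$$\Delta^{t+1}=\Delta^t+\tau P_t\mathcal J(\bar\theta^t)^T(\bar r^t-r^t)+\tau P_t\big(\mathcal J(\bar\theta^t)-\mathcal J(\theta^t)\big)^Tr^t,$$
where $\bar r^t-r^t=-\mathcal J\Delta^t+O_\prec(p^{-1/4}\|\Delta^t\|)$.

Block $j$ of the last term is $O_\prec(p^{-1/2}\|\Delta_j^t\|)$, plus a jump if the two patterns differ. A jump has size $O_\prec(p^{-1/2})$ and affects only the filter. The sum $\Xi^t$ of the jumps before $t$ satisfies
$$\|\Xi^t\|\prec\sqrt{\nu/p},\qquad \|\mathcal J\Xi^t\|\prec\nu/p\prec p^{-3/4}\sqrt\nu.$$
The recursion for $\Delta^t-\Xi^t$ has bounded multipliers. Iterating it gives
$$\|\Delta^t-\Xi^t-M_t\Delta^0\|\prec\vartheta:=p^{-1/4}\|\Delta^0\|+p^{-3/4}\sqrt\nu.\tag{14}$$
Therefore $\|\bar r^t-r^t\|\prec\|\mathcal J\Delta^0\|+\vartheta$. For a neuron whose patterns agree before $t$, its own recursion then gives
$$\|\Delta_j^t-\Delta_j^0\|\prec p^{-1/2}\big(\|\Delta_j^0\|+\|\mathcal J\Delta^0\|+\vartheta\big).\tag{15}$$

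*Step 3: few preactivations approach zero.* Fix $t,j,s,i$ and $\lambda\le p^{-1/2}$. Condition on all of $\theta$ except the standard Gaussian coordinate $x$ of $w_j$ along $u_{si}$. Consider the values of $x$ for which:

- $\theta$ is tame;
- all preactivations before $t$ exceed $p^{-1.1}$ in absolute value;
- neuron $j$ has a prescribed sequence of patterns before $t$;
- $|h^t_{j,si}|\le\lambda$.

Each such value satisfies $|x|\prec p^{-1/2}$. For two of them, $\|\Delta^0\|=|x-\bar x|$ and $\|\mathcal J\Delta^0\|\prec p^{-1/2}|x-\bar x|$. As long as no patterns differ, (15) shows that every other neuron differs by $O_\prec(p^{-5/4})$ between the runs. This is below the margin $p^{-1.1}$, so induction gives $\nu=0$ up to time $t$.

Applying (15) to neuron $j$ now gives $|x-\bar x|\le C\lambda$. There are at most $2^{2mnt_{\max}}\prec1$ pattern sequences. So the probability that the first, second and fourth conditions all hold is $O_\prec(\lambda)$.

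Take $\lambda=p^{-1.1}$ and apply a union bound to the first violation of the margin. With probability $1-o(1)$, the margin holds throughout training. Markov's inequality over dyadic $\lambda$ then shows that, with probability $1-o(1)$,
$$\#\{j:\ |h^t_{j,si}|\le\lambda\text{ for some }t,s,i\}\le p^{1.1}\lambda\qquad\text{for all }\lambda\le p^{-1/2}.\tag{16}$$
The event in (b) is that $\theta$ is tame, (16) holds, and the errors in (13) are below a suitable deterministic sequence tending to zero.

*Step 4: injectivity.* Suppose two points of this event have the same $h$ and the same $\beta^*$. We may take them to have the same $w$. By Step 1, they are close enough for Step 2 to apply.

Jumps do not affect the output weights, and $I-A\Upsilon A^T$ has bounded inverse. So (14) at the final time gives $\|\Delta^0\|\prec\vartheta$, and hence $\|\Delta^0\|\prec p^{-3/4}\sqrt\nu$.

Consider a neuron at the first time its patterns differ. By (15), it has a preactivation of size $O_\prec(p^{-5/4}\sqrt\nu)$. Then (16) gives $\nu\prec p^{-0.15}\sqrt\nu$. Since $\nu$ is an integer, $\nu=0$, and so $\Delta^0=0$.

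*Step 5: the determinant.* Patterns are locally constant on the event, so training is smooth there. The derivative of half-step $t$ is
$$I+E_t-\tau P_t\mathcal J(\theta^t)^T\mathcal J(\theta^t),\qquad E_t=\tau P_t\sum_sr_s^t\nabla^2f_s.$$
The matrix $E_t$ is block diagonal over neurons. Its blocks have norm $O_\prec(p^{-1/2})$ and contain only mixed derivatives in $\beta_j$ and $w_j$.

The full derivative differs from $\prod_t(I+E_t)$ by a matrix of rank at most $2nt_{\max}$. This difference is within $O_\prec(p^{-1/4})$ of $M_{2t_{\max}}-I$. Put
$$\mathfrak q_j=\tau^2\sum_{\substack{t'<t\\ t'\text{ odd},\ t\text{ even}}}(r^t)^TJ_j^TU^TUJ_jr^{t'}.$$
The output-weight block of $\prod_t(I+E_t)$ is diagonal. Its entries are $1+\mathfrak q_j/p+O_\prec(p^{-2})$ for non-boundary neurons and $1+O_\prec(p^{-1})$ for boundary neurons. Consequently,
$$\log\Big|\det\frac{\partial\beta^*}{\partial\beta}\Big|=\frac1p\sum_j\mathfrak q_j+\log\det(I-K^{-1}\Lambda)+o(1).$$

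Put $a'=\tau\sum_{t\text{ even}}r^t=a+o_P(1)$. Substituting the filter updates into the output updates gives
$$\beta_j^*-\beta_j=(Aa')_j+\beta_j\mathfrak q_j/p+O_\prec(p^{-3/2}),$$
with error $O_\prec(p^{-1})$ for boundary neurons. Hence
$$\langle\beta,\beta^*-\beta\rangle=a^TF+\frac1p\sum_j\beta_j^2\mathfrak q_j+o_P(1).$$
Finally, $p^{-1}\sum_j(\beta_j^2-1)J_j^TU^TUJ_j=O_P(p^{-1/2})$. So the two sums involving $\mathfrak q_j$ differ by $o_P(1)$, which proves (b). ∎

### C. Proof of Lemma 4

We transfer the displacement of each filter to Gaussian variables that training does not use. Put
$$U_j=\operatorname{diag}(\xi_j)U\,\big(U^T\operatorname{diag}(\xi_j)U\big)^{-1}U^TU.$$
By Bernstein's inequality and $\log p=o(k)$, we have $U^T\operatorname{diag}(\xi_j)U\to\epsilon_0I$ uniformly in $j$. We discard the vanishing event on which some inverse does not exist. Define
$$\tilde w_j=w_j+(U-U_j)c_j,\qquad \tilde g_j=g_j+U_jc_j/\varsigma.$$
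Then $\tilde w_j+\varsigma\xi_j\tilde g_j=w_j^*+\varsigma\xi_jg_j$ and $U^T\tilde w_j=h_j$.

The map $\Psi:(\beta,w,g)\mapsto(\beta^*,\tilde w,\tilde g)$ preserves $h$. Given $(U,\xi,\beta,h)$, it translates the remaining coordinates. On the event of Lemma 2 it is therefore injective, with Jacobian determinant $\det(\partial\beta^*/\partial\beta)$.

Let $L_y$ be the density of the image under $\Psi$ of $\mathbb P_0$ restricted to that event. The identity in the lemma follows, and $\mathbb E_0L_y\to1$. At $Z=(\beta,w,g)$, the change of variables formula gives
$$\log L_y(\Psi Z)=\langle Z,\Psi Z-Z\rangle+\tfrac12\|\Psi Z-Z\|^2-\log\Big|\det\frac{\partial\beta^*}{\partial\beta}\Big|.$$

The filter and noise coordinates contribute $\sum_j(c_j^T\omega_j^*+\frac12c_j^T\Omega_jc_j)$ to this expression, where
$$\omega_j^*=(U-U_j)^Tw_j+U_j^Tg_j/\varsigma,\qquad \Omega_j=(U-U_j)^T(U-U_j)+U_j^TU_j/\varsigma^2.$$
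Given $(U,\xi,\beta,h)$, the $\omega_j^*$ are independent $N(0,\Omega_j)$, and $\Omega_j\to\kappa I$ uniformly in $j$. By Lemma 2(a), we may thus replace $c_j$ by $p^{-1/2}\beta_jJ_j\Pi a$ at a cost of $o_P(1)$.

We also have $p^{-1}\sum_j\|\omega_j^*-U^T\omega_j\|^2\to0$, and these differences are independent of $\beta$. So the contribution equals
$$a^T\Pi G+\tfrac{m\kappa}4a^T\Pi^2a+o_P(1).$$
Adding the output-weight terms from Lemma 2 gives
$$\log L_y(\Psi Z)=a^TV+\tfrac12a^T\Omega a-\log\det(I-K^{-1}\Lambda)+o_P(1).$$

Next we evaluate $(F,V)$ at $\Psi Z$. The map changes $F$ by $\Lambda a+o_P(1)$.- It changes $U^T\omega_j$ by $(\kappa I+o_P(1))c_j$, uniformly in $j$. This changes $G$ by $\frac{m\kappa}2\Pi a+o_P(1)$.
- The change in $\beta$ affects $G$ by only $o_P(1)$, since it has norm $O_P(1)$ and the $\omega_j^*$ are conditionally independent and centered.

Thus $(F,V)$ moves to $(F+\Lambda a,V+\Omega a)+o_P(1)$. By (5), $L_y/R_y\to1$ in probability under $L_y\mathbb P_0$, and $R_y$ is tight under that measure.

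It remains to transfer this convergence to $\mathbb P_0$. Choose sets $\mathcal A_p$ with $\mathbb E_0[L_y;\mathcal A_p]\to1$ on which $L_y/R_y\to1$ uniformly. By tightness,
$$\lim_{M\to\infty}\liminf_p\mathbb E_0[\min(R_y,M);\mathcal A_p]\ge1.$$
Lemma 3 and weak convergence give $\limsup_p\mathbb E_0\min(R_y,M)\le1$. Hence $\mathbb E_0[\min(R_y,1);\mathcal A_p^c]\to0$. The limit of $R_y$ is strictly positive, so $\mathbb P_0(\mathcal A_p^c)\to0$, and $L_y-R_y\to0$ in $\mathbb P_0$-probability.

Finally, $L_y$ is nonnegative and converges in law, and its mean converges to the mean of its limit. It is therefore uniformly integrable. ∎

### D. Proof of Lemma 5

(a) The independent centered factors $\beta_j$ reduce the claim to one neuron and one patch $x=\sqrt ku$. Put $\alpha_l=u_l(w_l+\lambda\omega_l)$. Newton's identities express $(w+\lambda\omega)^{(d)}[x]$ as a fixed polynomial in the power sums of the $\alpha_l$.

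The second power sum tends to $1+\kappa\lambda^2$, and the higher ones tend to zero. The convergence holds in every $L^r$, coefficient by coefficient in $\lambda$. When the second power sum is one and the higher ones vanish, the polynomial is $H_d(\sum_l\alpha_l)$. Comparing the coefficients of $1$ and $\lambda$ gives, in $L^2$,
$$w^{(d)}[x]=H_d(u^Tw)+o(1),\qquad \partial_\lambda(w+\lambda\omega)^{(d)}[x]\big|_{\lambda=0}=H_d'(u^Tw)\,u^T\omega+o(1).$$
The pair $(u^Tw,u^T\omega)$ converges, with all moments, to a pair of independent Gaussians. The series $\sum\psi_dH_d$ and $\sum\psi_dH_d'$ converge to $\psi$ and $\psi'$ in Gaussian $L^2$. This proves (a).

(b) Let $T$ be any fixed linear combination of $T_d$ and $T_d'$. Given $x$, the variable $T[x]$ is a normalized sum of $p$ centered i.i.d. terms. Its conditional variance is $v\|x^{(d)}\|^2$ for a constant $v$, and the terms have bounded unconditional fourth moments. By (6),
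$$\mathbb E\|T\|^2\to v,\qquad \mathbb ET[x]^4\to3v^2.$$
Averaging (7) over $T$ gives
$$3\operatorname{Var}(\|T\|^2)+C_d^{-1}\mathbb E\|T\|_\circ^4\le\mathbb ET[x]^4-3(\mathbb E\|T\|^2)^2\to0.$$
Taking $T=T_d$, $T=T_d'$ and $T=T_d+T_d'$ completes the proof. ∎
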